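# Learning Cost-Optimal Testing Policies from Long Menus of Diagnostic Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical records contain only the tests that physicians chose to order. A testing policy can be learned from such records by importance weighting, but the weights grow exponentially with the number of tests. This paper asks whether the costs of the tests can offset that growth. We show that a test of cost $c$ acts statistically as a discount factor $1-c$, although the objective is undiscounted. For ordered menus with unequal costs and unequal recording probabilities, we determine the minimax regret up to a constant that does not depend on the number of tests. No assumption is made on the joint distribution of the test results and the outcome. With a common cost $c$, the root-$n$ rate holds for arbitrarily long menus exactly when the bound on the probability of skipping a test is smaller than $c$. At equality the regret gains a factor $\sqrt{\log n}$, and beyond it we find the exact polynomial rate. We also determine the optimal dependence on errors in the estimated propensities. The optimal method abandons each candidate policy at a random time. In contrast, selecting the better of two unmodified candidates can require exponentially many records.

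## 1. Introduction

A diagnostic workup draws on a long list of possible tests, and each test is worthwhile only if it improves the diagnosis by more than it costs. Liu, Zhou and Cai formalize this trade-off as the sequential lab test problem. Tests are offered in a fixed order, any of them may be skipped, and a policy pays its prediction loss plus the costs of its tests. Their algorithm, COST-Q, corrects for informative missingness with one inverse propensity for each test that the policy uses. For two tests, they prove a regret of $o_p(n^{-1/4})$, assuming that the fitted models converge at that rate, and they remark that the method extends to any number $M$ of tests.

The difficulty in this extension is the size of the weights. If each test is recorded with probability $\rho$, then a workup of $k$ tests receives weight $\rho^{-k}$. Costs push in the opposite direction, because a long workup is seldom worth its price. We therefore ask: *how expensive must the tests be, relative to how often they are missing, for the number of tests to stop mattering?*

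Several earlier works bear on this question. Zhou et al. (2026) develop a doubly robust COST-Q and analyze it for two tests. Von Kleist et al. (2023) evaluate acquisition policies by replaying them on incomplete records. Rezvan et al. (2026) impose a hard budget of $b$ tests, assume missingness completely at random, and obtain a sufficient sample size that grows as $\rho^{-b}$. The sequential lab test problem has no such budget. Yin et al. (2022) study offline cost minimization in tabular shortest path problems, with bounds that depend on the number of states and their coverage.

The closest rates come from policy evaluation. Kallus and Uehara (2022) find a transition between overlap and an externally given discount factor. Hu and Wager (2023) and Mehrabi and Wager (2024) obtain polynomial rates under assumptions on mixing or on the tails of the weights. For equal costs, our exponent has the form of their minimax exponent, with the mixing time replaced by $1/|\log(1-c)|$. We assume no discounting, mixing or tail condition, and evaluation in our setting can be exponentially hard. A policy with bounded cost-to-go is known to have an exponentially decaying cost tail (Rosenberg et al., 2020), but the policies we compete with need not have this property.

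Our answer is a formula for the minimax regret of a given menu, with matching bounds and no logarithmic gap. The formula is attained by an algorithm that we call RAW (Randomized Abandonment with Weighting). It adapts the randomized ski-rental rule of Karlin et al. (1994) so that, for every individual patient, the test costs saved by abandonment pay for the variance of the importance weights.

Section 2 sets up the problem and Section 3 describes the method. Section 4 states the minimax results, Section 5 works out examples, and Section 6 concludes. All proofs are in the supplementary materials.

## 2. Problem Setup

Let $X_0$ be the baseline information, $X_1,\dots,X_M$ the possibly vector-valued test results, and $Y$ the outcome. Write $X=(X_0,\dots,X_M)$. The indicator $S_j$ shows whether test $j$ was performed, and
$$H_j=(X_0,S_1,S_1X_1,\dots,S_{j-1},S_{j-1}X_{j-1})$$
is the history before that decision. We observe $n$ independent records $(Y,H_{M+1})$.

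**Assumption 1 (Sequential missingness)** *For every $j$, $\ \mathbb P(S_j=1\mid X,Y,S_1,\dots,S_{j-1})=\pi_j(H_j)$.*

We take the loss of an uninformed prediction as the unit of cost.

**Assumption 2 (Loss and costs)** *The loss satisfies $0\le L\le B$ and $L(y,y)=0$. There is a default prediction $m_\circ$ with $L(y,m_\circ)\le1$ for all $y$. There is a finitely supported law $\mu$ with $\int L(y,m)\,d\mu(y)\ge1$ for all predictions $m$. The costs satisfy $0\le c_j\le1/2$.*

In particular $B\ge1$. Examples are squared and absolute error on $[-1,1]$, and binary cross-entropy measured in bits and capped at some $B\ge2$. Both assumptions hold throughout the paper.

A deterministic policy $d$ starts from $X_0$. At each step it either requests a later test or stops and predicts. For a given patient, let $j_1<\dots<j_K$ be the tests it requests and let $\ell$ be its prediction loss. Its combined loss and its value are
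$$Err^d=\ell+\sum_{k=1}^Kc_{j_k},\qquad V(d)=\mathbb E[Err^d].$$
We compete with a class $\Pi$ of at most $N\ge2$ such policies. The learner may return any policy, including a randomized one.

The learner holds working propensities $\widehat\pi_j$, obtained independently of the $n$ records. Let $\widehat{\mathbb P}$ be the law of $(X,Y,S)$ with $\pi$ replaced by $\widehat\pi$, and let $\widehat{\mathbb E}$ be its expectation. We measure the propensity error by
$$h^2(\pi,\widehat\pi)=\int\Big(\sqrt{d\mathbb P}-\sqrt{d\widehat{\mathbb P}}\Big)^2 .$$
This is at most $\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})$, the total excess cross-entropy of $\widehat\pi$.

Fix floors $\rho_j\in(0,1]$. To *replay* $d$ on a record is to follow $d$ until it stops or requests a missing test. The record *flags* $d$ if the replay requests a test $j$ with $\widehat\pi_j(H_j)<\rho_j$. We call $d$ *covered* if it is flagged with $\widehat{\mathbb P}$-probability zero. Under the usual positivity condition $\widehat\pi_j\ge\rho_j$, every policy is covered.

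For a set of tests $A=\{j_1<\dots<j_K\}$, define
$$u_k=\prod_{i\le k}(1-c_{j_i}),\qquad w_k=\prod_{i\le k}\rho_{j_i}^{-1},\qquad u(A)=u_K,\qquad w(A)=w_K,$$
and
$$\psi(A)=\sum_{k=1}^Kc_{j_k}u_{k-1}w_k+u_Kw_K=1+\sum_{k=1}^Ku_{k-1}(w_k-w_{k-1}).\tag{1}$$
The second equality is summation by parts. Thus $\psi(A)$ is the mean weight of a workup that runs through $A$ and ends after each test $j$ with probability $c_j$. Our rate function is
$$r(\eta)=\max_{A\subseteq\{1,\dots,M\}}\min\Big\{u(A),\sqrt{\eta\,\psi(A)}\Big\}.\tag{2}$$
It is nondecreasing, and $r(a\eta)\le\sqrt a\,r(\eta)$ for $a\ge1$.

## 3. Method

RAW has one tuning parameter $\eta>0$. Write $r=r(\eta)$ and $\theta=\eta/r$. If $r\ge1/3$, the method simply predicts $m_\circ$, so suppose that $r<1/3$. When following one patient, we abbreviate $c_{j_k}$ to $c_k$.

### 3.1 Step 1: Abandoning a policy at a random time

Along the tests requested by $d$, set $t_0=3r$ and
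$$\kappa_k=\theta\sum_{i\le k}c_iw_i,\qquad t_k=\begin{cases}\min\Big\{1,\dfrac{t_{k-1}-c_k\kappa_k}{1-c_k}\Big\},&t_{k-1}<1,\\[2mm] 1,&t_{k-1}=1.\end{cases}\tag{3}$$
The modified policy $\widetilde d$ draws one uniform variable $U\in(0,1)$ per patient. If $U\le t_0$, it predicts $m_\circ$ at once. Otherwise it follows $d$, except that it stops and predicts $m_\circ$ if $d$ requests a $k$-th test and $U\le t_k$. The threshold $t_k$ is known before that test is performed.

Without $\kappa_k$, recursion (3) is the ski-rental rule. The term $\kappa_k$ reserves part of each cost for the variance. Define
$$a_k=c_k(1-t_k)+t_k-t_{k-1},\qquad b=(1-t_K)\ell,\qquad Z^d=\sum_{k=1}^Ka_k+b.\tag{4}$$

**Proposition 1** *The thresholds $t_k$ are nondecreasing, and $V(\widetilde d)\le3r+\mathbb E[Z^d]\le3r+V(d)$.*

### 3.2 Step 2: Scoring the modified policy

We estimate $Z^d$ by per-decision importance weighting (Precup et al., 2000), using the weights of COST-Q. Let
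$$W_k=\prod_{i\le k}\frac{S_{j_i}}{\widehat\pi_{j_i}(H_{j_i})},$$
with $W_k=0$ from the first missing test onward. The score of $d$ on a record is
$$f_d=\begin{cases}1,&\text{if the record flags }d,\\ \dfrac\theta B\Big(\sum_{k=1}^Ka_kW_k+bW_K\Big),&\text{otherwise.}\end{cases}\tag{5}$$
Every nonzero term can be computed from the replay.

**Proposition 2** *For every policy $d$, we have $0\le f_d\le1$ and*
$$V(\widetilde d)\le3r+\frac B\theta\,\widehat{\mathbb E}[f_d].$$
*If $d$ is covered, then*
$$\frac B\theta\,\widehat{\mathbb E}\Big[f_d+\frac12f_d^2\Big]\le V(d).$$

The last inequality is the central step. The value of the original policy bounds the mean and the second moment of the score together.

### 3.3 Estimating $\pi$

The propensities may be fitted by cross-entropy on a separate sample. The following likelihood bound is standard (see Zhang, 2006).

**Proposition 3** *Suppose that $\pi=(\pi_1,\dots,\pi_M)$ lies in a finite class $\mathscr H^\pi$, and that $\widehat\pi$ minimizes the total cross-entropy over $\mathscr H^\pi$ on $n$ records. Then $\mathbb E\,h^2(\pi,\widehat\pi)\le2\log|\mathscr H^\pi|/n$.*

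### 3.4 Summary of the method

The selection step penalizes the second moment, in the spirit of Swaminathan and Joachims (2015).

**Algorithm 1: RAW**

*Input:* the records, $\Pi$, $\widehat\pi$, the costs, the floors, and $\eta$.

*Step 1:* Compute $r$. If $r\ge1/3$, return the policy that always predicts $m_\circ$.

*Step 2:* Compute the score $f_d^i$ of each $d\in\Pi$ on each record $i$.

*Step 3:* Find $e\in\Pi$ minimizing $\sum_{i=1}^n\{f_e^i+(f_e^i)^2/4\}$.

*Output:* $\widehat d=\widetilde e$.

## 4. Theoretical Results

### 4.1 Regret of RAW

**Theorem 4 (Upper bound)** *For every law of $(X,Y)$, every $\eta>0$ and every covered $d\in\Pi$,*
$$\mathbb E\,V(\widehat d)-V(d)\le r(\eta)\Big\{3+\frac B\eta\Big(\frac{7\log N}n+17\,h^2(\pi,\widehat\pi)\Big)\Big\}.$$

Only the comparator has to be covered. Physicians may therefore skip, as often as they like, the tests that the comparator would not request.

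The theorem also applies to fitted propensities. Suppose that all members of $\mathscr H^\pi$ in Proposition 3 respect the floors. Taking $\eta=B\log(N|\mathscr H^\pi|)/n$ and averaging over the separate sample gives regret at most $37\sqrt B\,r(\log(N|\mathscr H^\pi|)/n)$.

### 4.2 Minimax optimality

For fixed loss, costs and floors, define
$$\mathcal R(n,N,h)=\sup_{\Pi,\widehat\pi}\ \inf_{\widehat d}\ \sup_{\mathbb P}\Big\{\mathbb E\,V(\widehat d)-\min_{d\in\Pi}V(d)\Big\}.$$
The outer supremum is over feature spaces, classes with $|\Pi|\le N$, and working propensities with $\widehat\pi_j\ge\rho_j$. The infimum is over all learners. The inner supremum is over laws of $(X,Y)$ and mechanisms $\pi$ with $h(\pi,\widehat\pi)\le h$.

**Theorem 5 (Minimax regret)** *Suppose that $\sum_jc_j\ge1/4$. For all $n\ge1$ and $N\ge2$, the following hold.*

*(a) With known propensities,*
$$\frac1{400}\,r\Big(\frac{\log N}n\Big)\le\mathcal R(n,N,0)\le10\sqrt B\;r\Big(\frac{\log N}n\Big).$$

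*(b) If $\bar\rho=\max_j\rho_j<1$, then for every $h>0$,*
$$\frac{\sqrt{1-\bar\rho}}{600}\,r\Big(\frac{\log N}n+h^2\Big)\le\mathcal R(n,N,h)\le20\sqrt B\;r\Big(\frac{\log N}n+h^2\Big).$$

In the hard instances for part (a), the tests are missing completely at random, the optimal predictors are known, and $\Pi$ contains the best of all policies. The only unknown is whether the workup is worth its cost. Part (b) applies to doubly robust learners as well. Without assumptions on the law of $(X,Y)$, they cannot improve the dependence on $h$.

The next result shows that the learner must be allowed to modify the candidates.

**Proposition 6 (Selection is exponentially hard)** *Let $c_j=c>0$ and $\pi_j=\rho<1$, and let $M\ge1/c$ be even. There is a class of two policies such that, whenever $n\le\rho^{-M/2}/2$, every rule that returns a member of the class has worst-case regret at least $1/8$. This holds even when both values are known to be at most $1$.*

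## 5. Examples

### 5.1 Equal costs

**Corollary 7 (Phase transition)** *Let $c_j=c>0$ and $\rho_j=\rho<1$. Suppose that $\eta=\log N/n\le1/2$ and $M\ge c^{-1}\log(1/\eta)$. Up to constants depending only on $(B,c,\rho)$,*
$$\mathcal R(n,N,0)\asymp\begin{cases}\sqrt\eta,&1-\rho<c,\\ \sqrt{\eta\log(1/\eta)},&1-\rho=c,\\ \eta^{\gamma},&1-\rho>c,\end{cases}\qquad\gamma=\frac{\log(1-c)}{\log\{\rho(1-c)\}}.$$
*In the first case, $\psi(A)\le c/(c+\rho-1)$ for all $A$.*

For example, take $c=0.1$ and $\rho=0.95$. With $200$ tests, complete records can have probability as low as $3.5\times10^{-5}$. Nevertheless $r(\eta)\le\sqrt{2\eta}$, whatever the number of tests. At $\rho=0.8$ the exponent is about $0.32$, and at $\rho=0.5$ it is about $0.13$. For fixed $N$, a worst-case regret of $o(n^{-1/4})$ uniformly in $M$ is possible exactly when $\rho>(1-c)^3$.

### 5.2 The order of the tests

The order of the menu enters (2) through $\psi$. One ordering makes learning easiest at every sample size.

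**Corollary 8 (Effect of the order)** *Let all costs be positive. Arranging the tests in increasing order of $(1-\rho_j)/c_j$ minimizes $r(\eta)$ for every $\eta$. For $\eta\le1$, any two orders give values of $r(\eta)$ within a factor $\sqrt{1+\log(1/\eta)}$ of each other.*

### 5.3 Competing with the unrestricted optimum

For discrete tests, no policy class has to be specified.

**Corollary 9 (Discrete tests)** *Suppose that each of $X_0,\dots,X_M$ takes at most $q\ge2$ values, and that a predictive model is given for each set of tests. Let $c_j=c>0$, and let $\pi_j\ge\rho$ be known. Fix $1\le K\le M$, put $\varepsilon=(1-c)^K$, and let $\psi_K$ be the value of (1) on $K$ tests. If*
$$n\ge2B\,q^K\psi_K\,\varepsilon^{-2}\log(M+1),$$
*then RAW has expected regret at most $10\varepsilon$ against the best of all testing rules that use these models.*

Since $q^K\psi_K\le(q/\rho)^K$, this sample size is polynomial in $1/\varepsilon$ and logarithmic in $M$. We do not claim that its exponent is sharp.

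## 6. Conclusion

The statistical difficulty of the sequential lab test problem is set by the competition between the factors $1-c_j$ and $1/\rho_j$, as expressed in (2). Learning remains possible at a polynomial rate on arbitrarily long menus of equally priced tests, even where comparing two given policies takes exponentially many records.

Three limitations remain. RAW returns a randomized policy. It searches over the policy class, and we do not address the computational cost of that search. Finally, the lower bounds use tests with many components, so faster rates may be possible when every test is binary.

## References

Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *The Annals of Statistics*, 51(4), 2023.

N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 70(6), 2022.

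A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11(6), 1994.

D. Liu, D. Zhou, and T. Cai. Optimizing the cost-benefit of diagnostic tests in clinical decision-making. Manuscript.

M. Mehrabi and S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.

D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

R. Rezvan, V. Schütz, H. Wu, L. Aronsson, and M. Haghir Chehreghani. Active feature acquisition with incomplete training data. arXiv:2609.32325, 2026.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

A. Rosenberg, A. Cohen, Y. Mansour, and H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.

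A. Swaminathan and T. Joachims. Counterfactual risk minimization: learning from logged bandit feedback. *ICML*, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. von Kleist, A. Zamanian, I. Shpitser, and N. Ahmidi. Evaluation of active feature acquisition methods for static feature settings. arXiv:2312.03619, 2023.

M. Yin, W. Chen, M. Wang, and Y.-X. Wang. Offline stochastic shortest path: learning, evaluation and towards optimality. *UAI*, 2022.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5), 2006.

D. Zhou, Y. Zhang, D. Jin, Y. Zheng, L. Tian, and T. Cai. Cost-optimal sequential testing via doubly robust Q-learning. arXiv:2604.11165, 2026.

## A. Supplementary materials

### A.1 Proof of the propositions in Section 3

Fix a policy and a patient $(X,Y)$. This fixes the requested tests and every quantity in (3) and (4). Let $K'$ be the first $k$ with $t_k=1$, or $K$ if there is none. Write $\psi_k=\psi(\{j_1,\dots,j_k\})$.

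**Lemma 10** *For $0\le k\le K'$:*

*(i) $u_k>r$ and $\kappa_k+\theta w_k\le r/u_k$;*

*(ii) if $t_k<1$, then $u_kt_k\ge2r$;*

*(iii) if $k\ge1$, then $t_k\ge t_{k-1}$ and $0\le a_k\le c_k(1-\kappa_k)$.*

*Moreover, $a_k=0$ for $k>K'$, and $b=0$ unless $t_K<1$.*

**Proof** We prove (i) and (ii) by induction. We have $u_0=1>r$. For $1\le k\le K'$, we have $t_{k-1}<1$, so (ii) at $k-1$ gives $u_{k-1}>2r$. Since $c_k\le1/2$, it follows that $u_k>r$.

In either case, (2) forces $\eta\psi_k\le r^2$, that is, $\theta\psi_k\le r$. As $u_k\le u_{i-1}$ for $i\le k$, formula (1) gives $u_k(\kappa_k+\theta w_k)\le\theta\psi_k$. This proves (i).

If $t_k<1$, then (3) gives $u_lt_l=u_{l-1}t_{l-1}-(u_{l-1}-u_l)\kappa_l$ for $1\le l\le k$. Summing and exchanging the order of summation,
$$u_kt_k=3r-\theta\sum_{i\le k}c_iw_i(u_{i-1}-u_k)\ge3r-\theta\psi_k\ge2r.$$
This proves (ii).

For (iii), note that $\kappa_k\le r/u_k\le2r/u_{k-1}\le t_{k-1}$. Hence $t_k\ge t_{k-1}$ by (3), and $a_k\ge0$. Also by (3),
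$$a_k=c_k+(1-c_k)t_k-t_{k-1}\le c_k-c_k\kappa_k.$$
The final assertions follow directly from (3) and (4). ■

**Proof [Proof of Proposition 1]** Monotonicity follows from Lemma 10. Thus $\widetilde d$ performs the $k$-th test with probability $1-t_k$ and falls back on $m_\circ$ with probability $t_K$. Its combined loss, averaged over $U$, is at most
$$\sum_kc_k(1-t_k)+t_K+(1-t_K)\ell=3r+Z^d.$$
Finally $Z^d\le Err^d$, because $a_k\le c_k$ and $b\le\ell$. ■

**Proof [Proof of Proposition 2]** Let $\xi_i=S_{j_i}/\widehat\pi_{j_i}(H_{j_i})$ if $\widehat\pi_{j_i}(H_{j_i})\ge\rho_{j_i}$, and let $\xi_i=1$ otherwise. Put
$$W_k'=\prod_{i\le k}\xi_i,\qquad\widehat Z=\sum_ka_kW_k'+bW_K'.$$
Since $0\le W_k'\le w_k$, Lemma 10 gives
$$0\le\frac\theta B\widehat Z\le\kappa_{K'}+\theta w_{K'}\le1.$$
On a record that does not flag $d$, we have $W_k'=W_k$ for all $k$. Therefore $\theta\widehat Z/B\le f_d\le1$, and the first inequality is an equality on such records.

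Now work under $\widehat{\mathbb P}$, conditionally on $(X,Y)$. Each $\xi_i$ has mean one given $S_1,\dots,S_{j_i-1}$. Because the tests are requested in increasing order, $W_k'$ is a martingale with mean one. So $\widehat Z$ has conditional mean $Z^d$, and the first claim follows from Proposition 1.

For $k\le l$, the martingale property gives
$$\widehat{\mathbb E}[W_k'W_l'\mid X,Y]=\widehat{\mathbb E}[(W_k')^2\mid X,Y]\le w_k.$$
Using $a_k\le c_k$, $b\le B$ and $B\ge1$, we obtain
$$\begin{aligned}\frac\theta{2B}\widehat{\mathbb E}[\widehat Z^2\mid X,Y]&\le\frac\theta{2B}\Big\{2\sum_la_l\sum_{k\le l}a_kw_k+2b\sum_ka_kw_k+b^2w_K\Big\}\\&\le\sum_la_l\kappa_l+b(\kappa_K+\theta w_K).\end{aligned}$$
If $b>0$, then $t_K<1$, and Lemma 10 gives $\kappa_K+\theta w_K\le r/u_K\le t_K$. Consequently
$$Z^d+\frac\theta{2B}\widehat{\mathbb E}[\widehat Z^2\mid X,Y]\le\sum_{l\le K'}c_l(1-\kappa_l)(1+\kappa_l)+(1-t_K)(1+t_K)\ell\le Err^d.$$
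For covered $d$, we have $f_d=\theta\widehat Z/B$ almost surely. Averaging over $(X,Y)$ proves the second claim. ■

**Proof [Proof of Proposition 3]** Let $\Lambda(\pi')$ be the likelihood ratio of $\pi'$ to $\pi$ on the sample. The law of $(X,Y)$ cancels from this ratio, so $\widehat\pi$ maximizes it and $\Lambda(\widehat\pi)\ge1$. Also
$$\mathbb E\sqrt{\Lambda(\pi')}=\{1-h^2(\pi,\pi')/2\}^n\le e^{-nh^2(\pi,\pi')/2}.$$
Hence
$$\mathbb E\,e^{nh^2(\pi,\widehat\pi)/2}\le\sum_{\pi'\in\mathscr H^\pi}e^{nh^2(\pi,\pi')/2}\,\mathbb E\sqrt{\Lambda(\pi')}\le|\mathscr H^\pi|.$$
Jensen's inequality completes the proof. ■

### A.2 Proof of the upper bound

**Proof [Proof of Theorem 4]** If $r\ge1/3$, then $V(\widehat d)\le1\le3r$. Suppose that $r<1/3$. Write $h=h(\pi,\widehat\pi)$. For a score $f$, put $g=f+f^2/4$, so that $g\le5f/4$.

We first change measure. For $v>0$,
$$x^2\le(1+v)y^2+(1+1/v)(x-y)^2.$$
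Apply this, on the set where $f>0$, to the square roots of the densities of $\widehat{\mathbb P}$ and $\mathbb P$. First take $v=f/8$ and multiply by $f$. Then exchange the two measures, take $v=f/5$ and multiply by $g$. Integration gives
$$\widehat{\mathbb E}f\le\mathbb E[f+f^2/8]+9h^2,\qquad\mathbb Eg\le\widehat{\mathbb E}[f+f^2/2]+8h^2.\tag{6}$$

Next let $\alpha=4/25$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\alpha g^2/2\le f^2/8$,
$$\mathbb E\,e^{-\alpha g}\le\exp\{-\alpha\,\mathbb E[f+f^2/8]\}.$$
Let $\mathbb P_n$ denote the sample mean, and set
$$\Delta=\max_{d'\in\Pi}\big\{\mathbb E[f_{d'}+f_{d'}^2/8]-\mathbb P_ng_{d'}\big\}.$$
Independence of the records gives $\mathbb E\,e^{\alpha n\Delta}\le N$, and so $\mathbb E\Delta\le7\log N/n$. In this step $N$ need only bound the number of distinct score functions.

By (6) and the choice of $e$,
$$\widehat{\mathbb E}f_e\le\mathbb P_ng_e+\Delta+9h^2\le\mathbb P_ng_d+\Delta+9h^2.$$
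By (6) and the second part of Proposition 2, the mean of the right side over the sample is at most
$$\frac\theta BV(d)+\frac{7\log N}n+17h^2.$$
The first part of Proposition 2, together with $1/\theta=r/\eta$, gives the result. ■

The upper bounds in Theorem 5 follow by taking $\eta=B(\log N/n+h^2)$.

### A.3 Construction for the lower bounds

We build two populations in which a workup is, respectively, slightly more and slightly less valuable than its cost. Fix $\eta>0$.

**The tests used.** There is a set $A$ of total cost at least $1/4$ such that
$$\varepsilon:=\min\{u(A),\sqrt{\eta\psi(A)}\}\ge r(\eta)/4.$$
Indeed, let $A_0$ attain (2). If its cost is at least $1/4$, take $A=A_0$. Otherwise add tests until the cost first reaches $1/4$. The resulting set $A$ costs less than $3/4$. Hence $u(A)\ge1/4$ and
$$\psi(A)\ge u(A)w(A)\ge w(A_0)/4\ge\psi(A_0)/4.$$
Relabel $A$ as $1,\dots,K$, and make the results of all other tests constant.

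**The hazards.** Let $k_0\in\{0,\dots,K-1\}$ be the largest index with $\bar c:=\sum_{k>k_0}c_k\ge1/4$. Then $\bar c\le3/4$. Set
$$\lambda_k=c_k\ \ (k\le k_0),\qquad\lambda_k=0\ \ (k_0<k<K),\qquad\lambda_K=\bar c,$$
and
$$s_k=\prod_{i<k}(1-\lambda_i),\qquad\phi=\sum_ks_k\lambda_kw_k,\qquad\delta_k=\frac{\varepsilon w_k}{32\phi}.$$
By (1),
$$u_Kw_K\le\psi(A)\le\sum_{k\le k_0}c_ku_{k-1}w_k+u_{k_0}w_K\le4\phi.$$
Since $\varepsilon\le u_K\le s_k$ and $\varepsilon^2\le\eta\psi(A)$, it follows that
$$\delta_k\le\frac18,\qquad\sum_ks_k\lambda_k\delta_k=\frac\varepsilon{32},\qquad\sum_k\lambda_k\delta_k\le\frac1{32},\qquad I:=\sum_k\frac{s_k\lambda_k\delta_k^2}{w_k}\le\frac\eta{256}.\tag{7}$$
Put $\lambda_k^\pm=\lambda_k(1\pm\delta_k)<1$ and $s_k^\pm=\prod_{i<k}(1-\lambda_i^\pm)$. As $\lambda_i\le3/4$, we have $s_k^+/s_k\ge1-4\sum_i\lambda_i\delta_i$. Therefore
$$\tfrac78s_k\le s_k^+\le s_k\le s_k^-.\tag{8}$$

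**The populations.** Let $Y\sim\mu$, with support $\{y_1,\dots,y_{q-1}\}$. Independently, let $T\in\{1,\dots,K,\infty\}$ satisfy $\mathbb P(T=k\mid T\ge k)=\lambda_k^\pm$. This is the time at which the workup becomes conclusive. Define $F_k\in\mathbb Z_q$ by $F_k=i$ if $T=k$ and $Y=y_i$, and $F_k=0$ if $T\ne k$.

We spread $F_k$ over the first $k$ tests by additive secret sharing. Let $X_i=(X_{i,k})_{k\ge i}$. The entries $X_{i,k}$ with $i<k$ are independent and uniform on $\mathbb Z_q$, and
$$X_{k,k}=F_k-\sum_{i<k}X_{i,k}.$$
For a set $J$ of tests, let $k(J)$ be the largest $k\ge0$ with $\{1,\dots,k\}\subseteq J$. Given $(T,Y)$, the vectors $(X_{i,k})_{i\le k}$ are independent across $k$, and every proper subvector of each is uniform. Hence
$$\text{given }(T,Y),\text{ the law of }X_J\text{ depends only on }F_1,\dots,F_{k(J)}.\tag{9}$$

Let $d^+$ perform tests $1,2,\dots$ until it finds a nonzero $F_k$, and then predict $Y$. If it finds none, it predicts $m_\circ$. Let $d^-$ predict $m_\circ$ without testing. Write $V_\pm$ for the value in each population.

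**Lemma 11** *For every possibly randomized policy $d$, the two regrets $V_\pm(d)-V_\pm(d^\pm)$ are nonnegative, and their sum is at least $7\varepsilon/256$.*

**Proof** By conditioning on its randomness, we may assume that $d$ is deterministic. Let $E_k$ be the event that $d$ performs all of tests $1,\dots,k$. This event is determined by $X_1,\dots,X_{k-1}$. By (9), $p_k=\mathbb P(E_k\mid T=t)$ is the same for all $t\ge k$ and for both signs. Taking $t=\infty$ shows that $p_k$ is nonincreasing. The expected cost of $d$ is at least $\sum_kp_ks_k^\pm c_k$.

The event that $d$ performs exactly the set $J$ within $A$, and its prediction on that event, are determined by $X_J$. Given $T>k(J)$, property (9) shows that $X_J$ is independent of $Y\sim\mu$. Assumption 2 then bounds the conditional prediction loss below by $1$. Summing over $J$, the expected prediction loss is at least
$$1-\sum_k\mathbb P(T=k,E_k)=1-\sum_kp_ks_k^\pm\lambda_k^\pm.$$

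For $k>k_0$, the number $s_k^\pm$ is constant and $p_k\ge p_K$. Thus $\sum_kp_ks_k^\pm c_k\ge\sum_kp_ks_k^\pm\lambda_k$, and
$$V_\pm(d)\ge1\mp\sum_kp_ks_k^\pm\lambda_k\delta_k.$$
Equality holds for $d^+$, which has all $p_k=1$, and for $d^-$, which has all $p_k=0$. So both regrets are nonnegative. By (7) and (8), their sum is at least
$$\sum_k\{(1-p_k)s_k^++p_ks_k^-\}\lambda_k\delta_k\ge\frac{7\varepsilon}{256}.\qquad■$$

### A.4 Proof of the lower bounds

Let $C=k(\{j:S_j=1\})$ be the number of initial tests that are all recorded. We use the bound $\mathrm{kl}(a,b)\le(a-b)^2/\{b(1-b)\}$ on the divergence between Bernoulli laws.

**Proof [Proof of the lower bound in Theorem 5(a)]** We follow Assouad's method (Tsybakov, 2009). Take $\eta=\log N/n$, $D=\lfloor\log_2N\rfloor$ and $\pi_j=\widehat\pi_j=\rho_j$. Let $X_0$ be uniform on $\{1,\dots,D\}$. For $\sigma\in\{+,-\}^D$, use the population of sign $\sigma_x$ when $X_0=x$. Let $\Pi$ consist of the $2^D$ policies that use either $d^+$ or $d^-$ in each stratum.

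By (9), a record can be generated from $(X_0,Y,S,\min\{T,C+1\})$ without knowing $\sigma$. Here $C$ is independent of $T$, and $\mathbb P(C\ge k)=1/w_k$. Consider two sign vectors that differ only at $x$, the first having sign $+$ there. By the chain rule and (7), the divergence between the two laws of the sample is at most
$$\frac nD\sum_k\frac{s_k^+}{w_k}\,\mathrm{kl}(\lambda_k^+,\lambda_k^-)\le\frac{19nI}D\le\frac{19\log N}{256D}\le\frac18.$$
We used $\lambda_k^-\ge7\lambda_k/8$, $\ 1-\lambda_k^-\ge1/4$, and $\log N\le2D\log2$.

By Pinsker's inequality, the two laws have total variation distance at most $1/4$. By Lemma 11, the two expected regrets of any learner in stratum $x$ therefore sum to at least $\frac34\cdot\frac{7\varepsilon}{256}$. Averaging over $x$ and $\sigma$, the worst-case regret is at least $21\varepsilon/2048\ge r(\eta)/400$. ■

**Proof [Proof of the lower bound in Theorem 5(b)]** Take $\eta=(1-\bar\rho)h^2$, $\widehat\pi_j=\rho_j$ and $\Pi=\{d^+,d^-\}$.

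For the moment, allow the recording mechanism to depend on $T$. Test $k$ is recorded with probability $\rho_k$, with two exceptions, both applying only when $S_1=\dots=S_{k-1}=1$:

- under sign $+$, if $T=k$, the probability is $\rho_k\lambda_k^-/\lambda_k^+$;
- under sign $-$, if $T>k$, the probability is $\rho_k(1-\lambda_k^+)/(1-\lambda_k^-)$.

Let $G_k=\{C\ge k-1,\ T\ge k\}$. The probability that $C\ge k-1$ given $T=t$ is the same for all $t\ge k$, so $\mathbb P(T=k\mid G_k)=\lambda_k^\pm$. Under both signs, therefore,
$$\mathbb P(S_k=1,T=k\mid G_k)=\rho_k\lambda_k^-,\qquad\mathbb P(S_k=1,T>k\mid G_k)=\rho_k(1-\lambda_k^+).$$
In particular $\mathbb P(G_k)=s_k^+/w_{k-1}$. After the first missing test, or after time $T$, the remaining indicators are independent with means $\rho_j$. Thus $(Y,S,\min\{T,C+1\})$ has the same law under both signs. By (9), so does the record.

By the chain rule and (7), for either sign,
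$$\mathrm{KL}(\mathbb P\,\|\,\widehat{\mathbb P})\le\sum_{k:\lambda_k>0}\frac{s_k^+(2\lambda_k\delta_k)^2}{w_k(1-\rho_k)}\max\Big\{\frac1{\lambda_k^+},\frac1{1-\lambda_k^-}\Big\}\le\frac{12I}{1-\bar\rho}\le\frac{h^2}{20}.\tag{10}$$

We now restore Assumption 1, using an idea of Robins and Ritov (1997). Let $X_0$ be uniform on $\{1,\dots,D\}$. Draw a table $\tau(1),\dots,\tau(D)$ of independent copies of $T$, and set $T=\tau(X_0)$. For each fixed table, the mechanism depends only on $H_k$. Its divergence from $\widehat{\mathbb P}$ is an average of $D$ independent bounded terms, whose mean is bounded in (10). Hence $h(\pi,\widehat\pi)\le h$ with probability tending to one as $D\to\infty$.

Also with probability tending to one, the $n$ sampled patients and a new patient have distinct values of $X_0$. On this event, after averaging over the table, their values of $T$ are independent. The sample then has the same law under both signs, and it is independent of the new patient's test results and outcome. Lemma 11 applies to that patient.

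All combined losses are at most $B+M$, so the exceptional events contribute $o(1)$, uniformly over learners. For every learner, some sign and some admissible table therefore give regret at least $7\varepsilon/512-o(1)$. It follows that
$$\mathcal R(n,N,h)\ge r\big((1-\bar\rho)h^2\big)/400\ge\sqrt{1-\bar\rho}\;r(h^2)/400.$$
Combine this with part (a), using $\mathcal R(n,N,h)\ge\mathcal R(n,N,0)$ and $r(a+b)\le\sqrt2\max\{r(a),r(b)\}$. ■

**Proof [Proof of Proposition 6]** Let $Y$ be a known constant, which both policies predict. Let $X_0=1$ with probability $1/(cM)$, and $X_0=0$ otherwise. Independently, let the first $M/2$ tests be uniform bits conditioned to have an unknown parity $\sigma$. The other tests are constant.

For $s\in\{0,1\}$, policy $d_s$ tests only when $X_0=1$. It performs the first $M/2$ tests, and then performs the rest if the parity differs from $s$. Then $V(d_\sigma)=1/2$ and $V(d_{1-\sigma})=1$.

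A record that misses one of the first $M/2$ tests has a law free of $\sigma$. So the two laws of the sample have total variation distance at most $n\rho^{M/2}\le1/2$. Every rule chooses wrongly with probability at least $1/4$ for some $\sigma$, and its regret is then at least $1/8$. ■

### A.5 Proof of the corollaries in Section 5

**Proof [Proof of Corollary 7]** Theorem 5 applies because $Mc\ge\log2$. With $\beta=(1-c)/\rho$, formulas (1) and (2) become
$$\psi_K=1+\frac{1-\rho}\rho\sum_{k=0}^{K-1}\beta^k,\qquad r(\eta)=\max_{0\le K\le M}\min\{(1-c)^K,\sqrt{\eta\psi_K}\}.$$

If $\beta<1$, then $1\le\psi_K\le c/(c+\rho-1)$, and $r(\eta)\asymp\sqrt\eta$.

If $\beta=1$, then $\psi_K=1+Kc/(1-c)$. Only values of $K$ with $(1-c)^K\ge\sqrt\eta$ can attain the maximum, which gives the upper bound. The choice $K=\lfloor\log\eta/\{4\log(1-c)\}\rfloor$ gives the lower bound.

If $\beta>1$, then $\psi_K\asymp\beta^K$. The decreasing function $(1-c)^K$ and the increasing function $\sqrt{\eta\beta^K}$ meet at $K=\log\eta/\log\{\rho(1-c)\}\le M$, where both equal $\eta^\gamma$. Rounding $K$ changes only the constants. ■

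**Proof [Proof of Corollary 8]** Suppose that test $i$ immediately precedes test $j$ in $A$, and let $u$ and $w$ be the products over the earlier tests of $A$. In the second form of (1), the pair contributes
$$uw\Big\{\frac{1-c_i(1-\rho_j)}{\rho_i\rho_j}-1\Big\}.$$
No other term changes when the pair is swapped. Placing $i$ first is therefore at least as good exactly when $(1-\rho_i)/c_i\le(1-\rho_j)/c_j$. So the stated order minimizes every $\psi(A)$, and it leaves $u(A)$ unchanged.

Now define $r_0$ by replacing $\psi(A)$ with $u(A)w(A)$ in (2). It does not depend on the order, and $\sqrt\eta\le r_0\le r(\eta)$. Suppose that $u(A)>r_0$. Then every initial segment of $A$ satisfies $\eta u_kw_k\le r_0^2$, and $\sum_{j\in A}c_j\le\log(1/r_0)$. Since $u_{k-1}\le2u_k$, formula (1) gives
$$\eta\psi(A)\le r_0^2\{1+2\log(1/r_0)\}.$$
Hence $r(\eta)\le r_0\sqrt{1+\log(1/\eta)}$ for every order. ■

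**Proof [Proof of Corollary 9]** Run RAW over all testing rules, with $\eta=\varepsilon^2/\psi_K$. Since $\psi_k$ is nondecreasing in $k$, we have $r(\eta)=\varepsilon$. The claim is immediate if $\varepsilon\ge1/3$.

Otherwise Lemma 10(i) gives $K'<K$ for every patient. A score therefore depends only on the decisions made after fewer than $K$ tests. There are at most $q+\dots+q^K\le2q^K$ such decision points, each with at most $M+1$ choices. So the logarithm of the number of distinct scores is at most $2q^K\log(M+1)$. As noted in its proof, Theorem 4 holds with this bound in place of $\log N$, and it gives regret at most $10\varepsilon$. ■
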